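\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mn}[1]{[\![#1]\!]}
\newcommand{\hm}{\widehat{m}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\one}{\mathbf{1}}

\title{Efficiency of multinomial maximum likelihood estimation under linear restrictions: overlapping sums and sparse tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $d$ linear functions of the probabilities of a multinomial distribution are known. For a fixed table and non-overlapping sums, Sheena expanded the Kullback--Leibler risk of the restricted maximum likelihood estimator, and found by simulation that the knowledge can increase the risk. We give a formula for the change in risk under arbitrary linear restrictions. Its error bound holds for every table and every sample size $n\ge2$, and grows only logarithmically with the number of cells and with the inverse of the smallest cell probability. For restrictions with balanced leverages, the formula is asymptotically exact once $n$ exceeds $d$ by a polylogarithmic factor. It shows that the classical gain $d/(2n)$ turns into a loss of the same size in sparse tables. With equiprobable cells, the sign changes at $1.086\ldots$ observations per cell. We also obtain the $n^{-2}$-order term in closed form for overlapping restrictions, together with a sharp leverage condition for its sign.
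\end{abstract}
\noindent
MSC(2010) \textit{Subject Classification}: Primary 62F12; Secondary 62H17

\section{Introduction}
Projecting an estimator onto a flat submodel that contains the true distribution reduces its loss, provided that the divergence is the one matched to the flatness. This follows from the generalized Pythagorean theorem (Amari and Nagaoka \cite{AN}). Sheena \cite{Sheena} pointed out that known probability sums are not matched in this sense to the Kullback--Leibler (K-L) divergence of an estimate from the truth. Correct information may therefore be harmful. The present paper determines when it is harmful, and by how much, in the following framework:
\begin{enumerate}
\item The distribution is multinomial, and the number of cells may exceed the sample size.
\item The prior knowledge is any system of correct linear equations.
\item The maximum likelihood estimators (MLE) with and without this knowledge are compared by their K-L risks.
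\end{enumerate}
A typical case is a survey that cross-classifies people by several variables, while a census supplies some of the marginal tables. The known sums then overlap, and many cells of the sample table are empty.

To formulate the problem, let $Y_1,\ldots,Y_n$ be independent observations on the cells $\{0,\ldots,p\}$ with probabilities $m_x>0$. Let $N_x$ be the count of cell $x$. The MLE of the full model is $\hm_x\triangleq N_x/n$. The submodel $\mathcal M^*$ consists of the probability vectors $q$ that satisfy known equations
\begin{equation}\label{restr}
\sum_x a_k(x)q_x=c_k,\qquad k=1,\ldots,k_0 .
\end{equation}
We assume that $m\in\mathcal M^*$ and write $p-d$ for the dimension of $\mathcal M^*$, with $d\ge1$. Let $\hq$ be any maximizer of the likelihood over $\mathcal M^*$. The risks of the full model and of the submodel are
\[
ED_f\triangleq E\bigl[D[\hm:m]\bigr],\quad ED_s\triangleq E\bigl[D[\hq:m]\bigr],\quad
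D[q:m]\triangleq\sum_x\Bigl(q_x\log\frac{q_x}{m_x}-q_x+m_x\Bigr).
\]
For a probability vector $q$ this is the K-L divergence. We shall also use it for other nonnegative vectors.

In the terminology of \cite{Sheena}, $\mathcal M^*$ is an ``$m$-aggregation submodel'' if the $a_k$ are indicators of sets of cells. It is ``non-overlapping'' if these sets are disjoint, and a restriction is ``solid'' if its set is a single cell. For fixed $m$, Sheena \cite{SheenaAlpha} showed that
\begin{equation}\label{full}
ED_f=\frac p{2n}+\frac{M-1}{12n^2}+o(n^{-2}),\qquad M\triangleq\sum_x m_x^{-1}.
\end{equation}
If the cells are partitioned into $I$ groups with sizes $J_i$ and known probabilities $c_i$, Theorem 3 of \cite{Sheena} gives
\begin{equation}\label{old}
ED_s=\frac{p-I+1}{2n}+\frac1{12n^2}\Bigl(M+\sum_{i=1}^I\frac{6J_i-7}{c_i}-6(p+1-I)\Bigr)+o(n^{-2}).
\end{equation}
(Samples with an empty group are discarded there, which has an exponentially small effect. We discard no samples.) By Corollary 1 of \cite{Sheena}, the second-order term of \eqref{old} exceeds that of \eqref{full} when no restriction is solid. This suggests that $ED_s>ED_f$ for small $n$, but it does not prove it. The two truncated expansions cross when $n$ is comparable to $p$, where the remainders are not controlled. The overlapping case is left open in \cite{Sheena}.

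Our main result, Theorem \ref{uniform}, covers every system \eqref{restr}. It states that
\begin{equation}\label{intro}
ED_f-ED_s\approx\frac1n\sum_x m_xh_x\Bigl(\gamma(nm_x)-\frac12\Bigr),
\end{equation}
with a nonasymptotic error bound. Here $m_xh_x$ is the leverage of cell $x$, the leverages sum to $d$, and
\begin{equation}\label{gamma}
\gamma(\lambda)\triangleq e^{-\lambda}\sum_{k\ge0}\frac{\lambda^k}{k!}\,b(k),\qquad
b(k)\triangleq k\log\Bigl(1+\frac1k\Bigr),\quad b(0)\triangleq0 .
\end{equation}
The function $\gamma$ increases from $0$ to $1$. The theorem proves that the order of the risks is reversed in sparse tables, locates the threshold, and gives the largest possible harm (Corollary \ref{threshold}). Before proving it, we extend \eqref{old} to all linear restrictions with remainder $O(n^{-3})$ (Theorem \ref{second}). For overlapping sums, the absence of solid information no longer decides the sign of the second-order difference. Corollary \ref{sign} gives conditions that do.

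Several earlier results are related to ours. Corollary 2 of \cite{SheenaAlpha} expresses the second-order term for a regular mixture family through geometric tensors. Since $\mathcal M^*$ is such a family, what is new in Theorem \ref{second} is the closed form and its consequences, not the existence of an expansion. Sheena \cite{SheenaPrior} treats non-overlapping sums estimated from a prior survey, again for a fixed table. The risk $ED_f$ is minus the bias of the plug-in entropy, which Paninski \cite{Paninski} studied for $n$ comparable to $p$. In that regime $ED_f$ is of order one, whereas the difference \eqref{intro} is of order $d/n$.

Albertus and Berthet \cite{AB} and Liu et al.\ \cite{Liu} give nonasymptotic results on the variance reduction that raking achieves for linear functionals. Empirical likelihood with many restrictions is studied in \cite{HMV,CPQ,Growth}, where the object is the likelihood ratio statistic. We know of no earlier result on $ED_f-ED_s$ that is uniform in the table, even for one known sum.

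\section{Risk of a linearly restricted submodel}
\subsection{Leverages and the likelihood equation}
For a function $f$ on the cells, put $\av f\triangleq\sum_xm_xf(x)$, and let $\|f\|_r$ be its norm in $L^r(m)$. Products of functions are pointwise. Let $V$ be the span of the functions $a_k-c_k$. It has dimension $d$ and is orthogonal to the constants. A probability vector $q$ belongs to $\mathcal M^*$ exactly when $\sum_xq_xf(x)=0$ for all $f\in V$.

Let $\Pi$ be the orthogonal projection onto $V$. With an orthonormal basis $e_1,\ldots,e_d$ of $V$, define
\[
G(x,y)=G_x(y)\triangleq\sum_{k=1}^de_k(x)e_k(y),\qquad h_x\triangleq G(x,x),\qquad L\triangleq\max_xh_x .
\]
Then $\Pi f(x)=\av{G_xf}$, and
\begin{equation}\label{basic}
\av h=d\le L,\qquad \|G_x\|_2^2=h_x,\qquad |G(x,y)|\le L,\qquad \|\Pi f\|_\infty\le\sqrt L\,\|f\|_2 .
\end{equation}
For a cell $y$ let $\xi_y\triangleq\one_{\{y\}}/m_y-1$, so that $\av{\xi_yf}=f(y)-\av f$ and $\Pi\xi_y=G_y$. The relative error of $\hm$ and its projection are
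\[
z\triangleq\frac{\hm}m-1=\frac1n\sum_{i=1}^n\xi_{Y_i},\qquad v\triangleq\Pi z=\frac1n\sum_{i=1}^nG_{Y_i}.
\]

Every MLE $\hq$ satisfies
\begin{equation}\label{kkt}
\hm=(1+u)\hq\qquad\text{for some }u\in V.
\end{equation}
Indeed, $\hq_x>0$ on the observed cells and all constraints are linear, so the Karush--Kuhn--Tucker conditions hold. They give $\hm=(c+u)\hq$ with a constant $c$ and $u\in V$. Summing over the cells shows that $c=1$.

The MLE may put mass on empty cells (Grend\'ar and \v Spitalsk\'y \cite{GS}), and $u=-1$ on such cells. In a sparse table we therefore cannot assume that $u$ is uniformly small. The next lemma requires this only of an approximate solution. Write $H(q,q')\triangleq\{\sum_x(\sqrt{q_x}-\sqrt{q'_x})^2\}^{1/2}$.

\begin{lemma}\label{stable}
Let $\tu\in V$, $\|\tu\|_\infty\le1/2$ and $\tq\triangleq\hm/(1+\tu)$. Suppose that $0\le\varepsilon\le1/9$ and
\[
\Bigl|\sum_x\tq_xf(x)\Bigr|\le\varepsilon\sum_x\hm_x|f(x)|\qquad\text{for all }f\in V.
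\]
Then $H(\hq,\tq)\le9\varepsilon$.
\end{lemma}
\begin{proof}
Take $u$ from \eqref{kkt}, and put $f=u-\tu$, $\eta=f/(1+\tu)$ and $\chi=(\sum\hq\eta^2)^{1/2}$. Then $\tq=\hq(1+\eta)$. Since $\sum\hq f=0$,
\[
\sum\tq f=\sum\hq\eta^2(1+\tu)\ge\chi^2/2 .
\]
By the Cauchy--Schwarz inequality,
\[
\sum\hm|f|=\sum\hq(1+\eta)|\eta|(1+\tu)^2\le\tfrac94(\chi+\chi^2).
\]
Hence $\chi^2\le\frac92\varepsilon(\chi+\chi^2)$, which gives $\chi\le9\varepsilon$. Finally, $\eta\ge-1$ wherever $\hq>0$, and $|\sqrt{1+\eta}-1|\le|\eta|$ there. Thus $H(\hq,\tq)\le\chi$.
\end{proof}

\subsection{Asymptotic risk expansion for a fixed table}
Define
\[
S\triangleq\sum_xh_x,\qquad Q\triangleq\sum_xm_xh_x^2,\qquad T\triangleq\sum_{x,y}m_xm_yG(x,y)^3 .
\]
The quantities $Q$ and $T$ are Mardia's \cite{Mardia} kurtosis and skewness of the restriction functions. From \eqref{basic} and $T=\sum_{j,k,l}\av{e_je_ke_l}^2$, both lie in $[0,dL]$.

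\begin{theo}\label{second}
For fixed $m$ and any linear restrictions,
\begin{equation}\label{new}
ED_s=\frac{p-d}{2n}+\frac{M-1+6S-15Q+8T}{12n^2}+O(n^{-3}).
\end{equation}
\end{theo}
\begin{proof}
Let $V'$ be the orthogonal complement of $V$ among the functions of mean zero. The projection $P$ onto $V'$ has the kernel
\[
K(x,y)=\one\{x=y\}/m_x-1-G(x,y).
\]
The map $(s,u)\mapsto s+u+su$ sends $V'\times V$ into the functions of mean zero, and its derivative at the origin is invertible. For small $z$, the equation
\[
1+z=(1+s)(1+u)
\]
therefore has a small solution $(s,u)\in V'\times V$ that is analytic in $z$. The vector $q^\circ=m(1+s)$ lies in $\mathcal M^*$. For every $q\in\mathcal M^*$,
\[
\sum\hm\log(q/q^\circ)\le\sum\hm(q/q^\circ-1)=\sum q(1+u)-1=0,
\]
with equality only if $q=q^\circ$. Hence $\hq=q^\circ$ for small $z$.

Put $g=Pz$. From $s=g-P(su)$ and $u=v-\Pi(su)$ we obtain
\[
s=g-P(gv)+P\bigl[vP(gv)+g\Pi(gv)\bigr]+O(\|z\|_2^4).
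\]
Substitution into $D[\hq:m]=\av{s^2/2-s^3/6+s^4/12-\cdots}$ gives
\begin{equation}\label{taylor}
\begin{split}
D[\hq:m]={}&\tfrac12\av{g^2}-\av{g^2v}-\tfrac16\av{g^3}+\tfrac32\|P(gv)\|_2^2+\tfrac1{12}\av{g^4}\\
&+\av{g^2\Pi(gv)}+\tfrac12\av{g^2P(gv)}+\pi_5(z)+O(\|z\|_2^6),
\end{split}
\end{equation}
where $\pi_5$ is a homogeneous polynomial of degree five. Both $z$ and the loss are bounded, so \eqref{taylor} holds for all samples once the constant in the remainder is enlarged.

The vector $z$ is an average of bounded, centered, i.i.d.\ vectors. Its fifth and sixth moments are $O(n^{-3})$, and its fourth moments agree up to $O(n^{-3})$ with those of a Gaussian vector with the same covariance. For that Gaussian vector, $g$ and $v$ are independent with covariances $K/n$ and $G/n$. Hence the second line of \eqref{taylor} has expectation $O(n^{-3})$. Put
\[
\alpha_1\triangleq\sum_{x,y}m_xm_yK(x,y)^2G(x,y),\qquad \alpha_2\triangleq\sum_xm_xK(x,x)^2 .
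\]
Since $g=n^{-1}\sum_iK(Y_i,\cdot)$, we have $E\av{g^2}=(p-d)/n$ and
\begin{align*}
n^2E\av{g^2v}&=\alpha_1,\\
n^2E\av{g^3}&=\sum_{x,y}m_xm_yK(x,y)^3=\alpha_2-(p-d)-\alpha_1,\\
n^2E\|P(gv)\|_2^2&=\alpha_1+O(n^{-1}),\qquad n^2E\av{g^4}=3\alpha_2+O(n^{-1}).
\end{align*}
The coefficient of $n^{-2}$ in $ED_s$ is therefore $\{8\alpha_1+\alpha_2+2(p-d)\}/12$. Now insert the formula for $K$, using $\av{G_x}=0$ and $\sum_{x,y}m_xm_yG(x,y)^2=d$. This yields
\begin{equation}\label{alphas}
\alpha_1=S-2Q+T,\qquad \alpha_2=M-1-2(p-d)-2S+Q,
\end{equation}
and \eqref{new} follows.
\end{proof}

For a partition into $I$ groups, $G(x,y)=c_i^{-1}-1$ if $x$ and $y$ both lie in group $i$, and $G(x,y)=-1$ if they lie in different groups. With $M_f=\sum_ic_i^{-1}$, this gives
\[
S=\sum_iJ_i/c_i-(p+1),\qquad Q=M_f-2I+1,\qquad T=M_f-3I+2,
\]
and \eqref{new} reduces to \eqref{old}.

We next compare the second-order terms of \eqref{full} and \eqref{new}. Call two distinct cells ``twins'' if every $a_k$ takes the same value on them.

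\begin{coro}\label{sign}
The second-order term of the submodel exceeds that of the full model under either of the following conditions:
\begin{enumerate}
\item[(a)] every cell has a twin;
\item[(b)] $m_xh_x<2/5$ for every cell $x$.
\end{enumerate}
The constant $2/5$ cannot be increased, even among $m$-aggregation submodels whose restrictions determine no single cell probability.
\end{coro}
\begin{proof}
We must determine the sign of $6S-15Q+8T$.

(a) Merge each class of twins into one cell. This preserves $Q$ and $T$ and replaces $S$ by some $S'\le S/2$. In any model $\alpha_1\ge0$, because the entrywise product $K^2G$ is positive semidefinite. Applying \eqref{alphas} to the merged model, we get $T\ge2Q-S'$. Hence $6S-15Q+8T\ge4S'+Q>0$.

(b) Here $6S-15Q=\sum_xh_x(6-15m_xh_x)>0$, and $T\ge0$.

For the last assertion, take the uniform distribution on $\{-1,1\}^k$ with $k\ge2$. Choose $d\le2^{k-1}$ distinct square-free monomials of odd degree. For each of them, let it be known that the cells where it equals $1$ have total probability $1/2$. The monomials form an orthonormal basis of $V$, and the product of any three has mean zero. Thus $h_x=d$, $T=0$, and
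\[
6S-15Q+8T=3d\,(2^{k+1}-5d).
\]
This is negative as soon as $m_xh_x=d/2^k$ exceeds $2/5$, and $d/2^k$ can be made arbitrarily close to $2/5$. Since $K(x,x)=2^k-1-d>0$, no cell probability is determined.
\end{proof}

For a partition, condition (a) says that no restriction is solid. Part (a) therefore contains Corollary 1 of \cite{Sheena}, and the last assertion shows that the literal extension of that corollary to overlapping sums is false.

\subsection{Risk difference for an arbitrary table}
We now let the table and the restrictions be arbitrary. Write $m_{\min}$ and $m_{\max}$ for the extreme cell probabilities, and put
\[
\Gamma_n\triangleq\frac1d\sum_xm_xh_x\gamma(nm_x),\qquad t\triangleq\log\frac n{m_{\min}},\qquad
\delta\triangleq\sqrt{\frac{Lt}n},\qquad\rho\triangleq\min\Bigl\{1,\sqrt{\frac pn}\Bigr\}.
\]
Since $\Gamma_n$ is a weighted mean of values of $\gamma$, it lies in $(0,1)$ and increases with $n$ (Lemma \ref{poisson} in the Appendix). For $n\ge2$ we have $t>1$ and $\max\{n,p+1\}\le e^t$.

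\begin{theo}\label{uniform}
There is an absolute constant $C$ such that, for all $p$, all $m$, all linear restrictions satisfied by $m$, all $n\ge2$ and every choice of the MLE,
\begin{equation}\label{main}
\Bigl|ED_f-ED_s-\frac dn\Bigl(\Gamma_n-\frac12\Bigr)\Bigr|\le C\,t\,\delta^3(\delta+\rho).
\end{equation}
\end{theo}
\begin{proof}
In this proof and in the Appendix, $C$ and the constants in $O(\cdot)$ are absolute. Both losses lie in $[0,t]$, and $d/n\le\delta^2$. Hence \eqref{main} is trivial if $\delta$ exceeds a fixed positive constant, and we assume that $\delta$ is sufficiently small.

\medskip\noindent\textit{Step 1: an approximate solution.}
Define the bilinear maps
\[
B_1(f,g)\triangleq(\Pi f)(\Pi g),\qquad B_2(f,g)\triangleq\Pi\bigl[(\Pi f-f)\,\Pi g\bigr],\qquad B\triangleq B_1-B_2 .
\]
Their kernels $\kappa_a(x;y,y')\triangleq B_a(\xi_y,\xi_{y'})(x)$ are
\begin{equation}\label{kernels}
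\kappa_1=G(x,y)G(x,y'),\qquad \kappa_2=\av{G_xG_yG_{y'}}-G(x,y)G(y,y')+G(x,y').
\end{equation}
They have mean zero in $y$ and in $y'$ separately, because $\sum_ym_y\xi_y=0$. By \eqref{basic}, each of the four terms in \eqref{kernels} is at most $L^2$ in absolute value. Put $\kappa\triangleq\kappa_1-\kappa_2$ and
\[
w\triangleq B_2(z,z)=\Pi(v^2-zv),\qquad U(x)\triangleq\frac1{n^2}\sum_{j\ne k}\kappa(x;Y_j,Y_k).
\]
The function $v+w$ is the usual two-term expansion of the empirical likelihood multiplier (see DiCiccio, Hall and Romano \cite{DHR}). By Lemma \ref{event} in the Appendix, there is an event $\Omega$ of probability at least $1-Cn^{-3}$ on which
\begin{gather}
\tfrac12\|f\|_1\le\sum_x\hm_x|f(x)|\le\tfrac32\|f\|_1\qquad(f\in V),\label{e1}\\
\|v\|_\infty\le C\delta,\qquad\|w\|_\infty\le C\delta^2,\qquad\|v^2-w-h/n-U\|_\infty\le C\delta^3,\label{e2}\\
|\av{z(v^2-w)f}|\le C\delta^3\|f\|_1\qquad(f\in V).\label{e3}
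\end{gather}
We work on $\Omega$ until \eqref{pathwise}. Let $\tu=v+w$, $\omega=1/(1+\tu)$ and $\tq=\hm\omega$. By \eqref{e2}, uniformly over the cells,
\begin{equation}\label{omega}
\omega=1-v+v^2-w+O(\delta^3)=1-v+h/n+U+O(\delta^3).
\end{equation}
In the identity
\[
(1+z)(1-v+v^2-w)=1+(z-v)+(v^2-zv-w)+z(v^2-w),
\]
the first three terms on the right are orthogonal to $V$. Thus \eqref{e1}, \eqref{e3} and \eqref{omega} give $|\sum\tq f|\le C\delta^3\sum\hm|f|$ for all $f\in V$. By Lemma \ref{stable},
\begin{equation}\label{hell}
H(\hq,\tq)\le C\delta^3 .
\end{equation}

\medskip\noindent\textit{Step 2: expansion of the loss difference.}
Let $\zeta\triangleq\min\{2,\|z\|_2\}$. Then $\|z\|_1\le\zeta$ and $H(\hm,m)\le\zeta$. Since $E\|z\|_2^2=p/n$, we also have $E\zeta\le2\rho$. We use the elementary inequality
\begin{equation}\label{rlog}
|r\log r|\le(1+\log^+r)|r-1|\le2t|r-1|,\qquad0\le r\le e^t .
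\end{equation}
Write $D[q:m]=\av{F(\sqrt{q/m})}$ with $F(r)=2r^2\log r-r^2+1$, so that $F'(r)=4r\log r$. Both $\sqrt{\hq/m}$ and $\sqrt{\tq/m}$ are at most $e^t$. The mean value theorem, \eqref{rlog} and the Cauchy--Schwarz inequality give
\[
|D[\hq:m]-D[\tq:m]|\le8t\,H(\hq,\tq)\{H(\tq,m)+H(\hq,\tq)\}\le Ct\delta^3(\delta+\zeta),
\]
where we used \eqref{hell} and $H(\tq,\hm)\le C\delta$.

Put $\ell\triangleq(1+z)\log(1+z)$. Then $\|\ell\|_1\le2t\zeta$ by \eqref{rlog}, and
\[
D[\tq:m]-D[\hm:m]=\av{(\omega-1)\ell}+\av{(1+z)(\omega\log\omega-\omega+1)}.
\]
We apply \eqref{omega} to the first term. For the second term we use
\[
\omega\log\omega-\omega+1=\frac{\tu-\log(1+\tu)}{1+\tu}=\tfrac12v^2+vw-\tfrac56v^3+O(\delta^4),
\]
together with $\av{vw}=\av{v^3}-\av{zv^2}$ and $\av{z(vw-\frac56v^3)}=O(\delta^3\zeta)$. It follows that, on $\Omega$,
\begin{equation}\label{pathwise}
D[\hq:m]-D[\hm:m]=\Phi+O\bigl(t\delta^3(\delta+\zeta)\bigr),
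\end{equation}
where
\[
\Phi\triangleq\tfrac12\av{v^2}-\tfrac12\av{zv^2}+\tfrac16\av{v^3}+\av{(h/n-v)\ell}+\av{U\ell}.
\]
For every sample, $\|v\|_\infty\le L$, $\|U\|_\infty\le4L^2$ and $\zeta\le2$, so $|\Phi|\le CtL^3$. The complement of $\Omega$ thus contributes at most $CtL^3n^{-3}\le Ct\delta^4$ to the expectations. Therefore
\begin{equation}\label{reduce}
ED_s-ED_f=E\Phi+O\bigl(t\delta^3(\delta+\rho)\bigr).
\end{equation}

\medskip\noindent\textit{Step 3: the expectation of $\Phi$.}
By independence,
\[
E\av{v^2}=d/n,\qquad E\av{zv^2}=(Q-d)/n^2,\qquad E\av{v^3}=T/n^2 .
\]
The last two quantities are $O(L^2/n^2)$.

Fix a cell $x$. We have $m_x\ell(x)=\varphi(N_x)$, where $\varphi(k)\triangleq(k/n)\log\{k/(nm_x)\}$. The forward differences of $\varphi$ satisfy
\begin{gather*}
n\Delta\varphi(k)=\log\frac{k+1}{nm_x}+b(k),\\
0\le n\Delta^2\varphi(k)=(k+2)\log\frac{k+2}{k+1}+k\log\frac k{k+1}\le\frac2{k+1}.
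\end{gather*}
Let $N'$ and $N''$ be the counts of $x$ among $Y_2,\ldots,Y_n$ and among $Y_3,\ldots,Y_n$, respectively. By symmetry of the observations,
\[
E\varphi(N_x)=m_xE\log\frac{N'+1}{nm_x}.
\]
Moreover, $\varphi(N_x)=\varphi(N')+\one\{Y_1=x\}\Delta\varphi(N')$ and $EG(x,Y_1)=0$, so
\[
E[v(x)\varphi(N_x)]=E[G(x,Y_1)\varphi(N_x)]=m_xh_xE\Delta\varphi(N').
\]
The logarithms cancel when these two formulas are combined. By Lemma \ref{poisson},
\begin{equation}\label{key}
E\Bigl[\Bigl(\frac{h_x}n-v(x)\Bigr)\varphi(N_x)\Bigr]=-\frac{m_xh_x}nEb(N')=-\frac{m_xh_x}n\bigl\{\gamma(nm_x)+O(n^{-1})\bigr\}.
\end{equation}
Since $\kappa$ has mean zero in each of its last two arguments, the same decomposition in $Y_1$ and $Y_2$ gives
\[
E[U(x)\varphi(N_x)]=\frac{n-1}n\,m_x^2\,\kappa(x;x,x)\,E\Delta^2\varphi(N'').
\]
This is at most $8m_xL^2/n^2$ in absolute value, because $E[(N''+1)^{-1}]\le\{(n-1)m_x\}^{-1}$. Summing over $x$, we obtain
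\[
E\Phi=\frac d{2n}-\frac dn\Gamma_n+O(L^2/n^2).
\]
Since $L^2/n^2\le\delta^4$, the theorem follows from \eqref{reduce}.
\end{proof}

Let $\lambda_*$ be the unique root of $\gamma(\lambda)=1/2$. Summing the series \eqref{gamma} gives $\lambda_*=1.086\ldots$.

\begin{coro}\label{threshold}
Consider any sequence of tables, restrictions and sample sizes such that
\begin{equation}\label{range}
L^3t^5=o(d^2n).
\end{equation}
\begin{enumerate}
\item[(a)] We have $ED_f-ED_s=(d/n)\{\Gamma_n-1/2+o(1)\}$.
\item[(b)] If $\limsup nm_{\max}<\lambda_*$, then eventually $ED_s>ED_f$. If $\liminf nm_{\min}>\lambda_*$, then eventually $ED_s<ED_f$.
\item[(c)] We have $|ED_f-ED_s|\le(1+o(1))\,d/(2n)$. Moreover, $ED_f-ED_s\sim d/(2n)$ if $nm_{\min}\to\infty$, and $ED_f-ED_s\sim-d/(2n)$ if $nm_{\max}\to0$.
\item[(d)] If in addition $m_{\max}=O(1/p)$ and $L^3t^5=o(d^2p)$, then
\[
ED_f-ED_s=\frac d{2n}-(1+o(1))\frac dn(1-\Gamma_n).
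\]
In particular, the gain is eventually smaller than $d/(2n)$, whatever the behavior of $n/p$.
\end{enumerate}
\end{coro}
\begin{proof}
Let $\epsilon^2=L^3t^5/(d^2n)$. Then $\delta\le\epsilon$ and $t\delta^3=\epsilon d/n$, which proves (a). Parts (b) and (c) follow from $\gamma(nm_{\min})\le\Gamma_n\le\gamma(nm_{\max})$ and Lemma \ref{poisson}.

In (d) we have $\epsilon=o(\rho)$, so the right-hand side of \eqref{main} is $o(\rho^2d/n)$. By Lemma \ref{poisson}, $1-\Gamma_n\ge1/\{2(1+nm_{\max})\}$, which is at least a constant multiple of $\rho^2$.
\end{proof}

When $L=O(d)$, condition \eqref{range} reads $dt^5=o(n)$. This range is optimal up to logarithmic factors. Indeed, for equiprobable cells $|ED_f-ED_s|\le\log(p+1)$, and if $n\log(p+1)=o(d)$, then $\Gamma_n\to0$ and (a) fails.

The ``small,'' ``medium'' and ``large'' sample sizes of \cite{Sheena} can now be described precisely. For equiprobable cells and under \eqref{range}:
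\begin{itemize}
\item If $n/(p+1)\to\lambda<\lambda_*$, the prior knowledge increases the risk, asymptotically by the fraction $1-2\gamma(\lambda)$ of $d/(2n)$.
\item If $n/(p+1)\to\lambda\in(\lambda_*,\infty)$, it reduces the risk, but only by the fraction $2\gamma(\lambda)-1$ of $d/(2n)$.
\item If $n/(p+1)\to\infty$, the whole gain $d/(2n)$ is realized asymptotically.
\end{itemize}
The threshold does not depend on the form of the restrictions.

\section{Analysis of some examples}
\noindent--\textit{Example 1}--\\
Consider the uniform $100\times2$ table with known column sums, which is Example 1-1 of \cite{Sheena}. Here $d=L=1$. Table \ref{tab} compares the simulation reported there with the second-order expansion and with the leading term $\{\gamma(n/200)-1/2\}/n$ of Theorem \ref{uniform}. The comparison is only an illustration, since we have not evaluated the constant $C$.
\begin{table}[h]
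\caption{Example 1---values of $10^6(ED_f-ED_s)$---}\label{tab}
\centering
\begin{tabular}{|l|r|r|r|r|r|r|}
\hline
$n$ & 100 & 200 & 300 & 400 & 500 & 1000\\ \hline
Simulation in \cite{Sheena} & $-2210$ & $-147$ & 352 & 475 & 509 & 396\\ \hline
Second-order expansion & $-4875$ & 31 & 569 & 633 & 605 & 401\\ \hline
Theorem \ref{uniform} & $-2158$ & $-130$ & 343 & 479 & 508 & 389\\ \hline
\end{tabular}
\end{table}
\begin{itemize}
\item The second-order expansion overstates the harm by a factor of about two at $n=100$, and its sign disagrees with the simulation at $n=200$.
\item The leading term of Theorem \ref{uniform} follows the simulation at all these sample sizes.
\end{itemize}

\noindent--\textit{Example 2}--\\
Consider a multiway table for which any collection of marginal tables is known. The span of $V$ and the constants does not depend on $m$, and $1+h_x$ is the maximum of $f(x)^2/\av{f^2}$ over its nonzero elements. Permutations of the levels of each variable preserve this space and act transitively on the cells. Hence $h_x=d$ for the uniform distribution. Comparing norms, we get $L\le(d+1)/c_0$ whenever $m_{\min}\ge c_0/(p+1)$. Thus $L=O(d)$ for all such tables when $c_0$ is fixed.

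For instance, take the uniform $r\times r$ table with both margins known, so that $d=2r-2$. Fix $\varepsilon>0$ and let $r\to\infty$. By Corollary \ref{threshold}, using the margins increases the risk for
\[
r\log^5r\ll n\le(\lambda_*-\varepsilon)r^2,
\]
and reduces it for $n\ge(\lambda_*+\varepsilon)r^2$.

\bigskip
\noindent--\textit{Example 3}--\\
For the uniform $r\times r'$ table with both margins known, $G$ is the sum of the row kernel and the column kernel. Therefore
\[
d=r+r'-2,\quad S=rr'd,\quad Q=d^2,\quad T=(r-1)(r-2)+(r'-1)(r'-2).
\]
The quantity $6S-15Q+8T$ equals $-12$, $-11$, $0$ and $8$ for the $2\times2$, $2\times3$, $2\times4$ and $3\times3$ tables, respectively. In the two smallest tables the submodel improves both terms of the expansion, although no cell probability is known.

\section{Submodel and sparsity}
The proof of Theorem \ref{uniform} separates two effects of the restrictions. Moving from $\hm$ to $\hq$ costs about $d/(2n)$, because the loss is convex. The move also tends to go down the slope of the loss, which by \eqref{key} saves about $\Gamma_nd/n$.

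With large counts the loss is nearly quadratic, and the saving is twice the cost, as in the Pythagorean theorem. An observation that is alone in its cell saves nothing, since $b(0)=0$. In a very sparse table only the cost remains. For non-overlapping sums, a qualitative explanation of the adverse effect was given in \cite{SheenaPrior}: the full model gives less weight to the groups that happen to be poorly sampled.

The two theorems are consistent with each other. For fixed $m$, Lemma \ref{poisson} shows that the leading term of Theorem \ref{uniform} equals $d/(2n)-S/(2n^2)+o(n^{-2})$. The remaining part $(15Q-8T)/(12n^2)$ of the second-order difference is $O(dL/n^2)$, however many cells there are.

Our results concern the MLE under linear restrictions. They do not cover the nonlinear second-stage models that Theorem 3 of \cite{Sheena} also allows. Nor do they cover the projection by the conjugate divergence (raking), which can differ from the MLE when the sums overlap.

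\section*{Appendix}
\begin{lemma}\label{poisson}
The function $\gamma$ is continuous and increases strictly from $\gamma(0)=0$ to the limit $1$. It satisfies $1-\gamma(\lambda)\ge1/\{2(1+\lambda)\}$, and $\lambda(1-\gamma(\lambda))\to1/2$ as $\lambda\to\infty$. If $N'$ is binomial with parameters $n-1$ and $\mu$, then $|Eb(N')-\gamma(n\mu)|\le1/n$.
\end{lemma}
\begin{proof}
We have
\[
1-b(k)=\int_0^1\frac\theta{k+\theta}\,d\theta=\int_0^1\!\!\int_0^1r^k\,\theta r^{\theta-1}\,dr\,d\theta=E[R^k]
\]
for a random variable $R$ with values in $(0,1)$. Hence $1-\gamma(\lambda)=Ee^{-\lambda(1-R)}$, which proves the first assertion. The first integral lies between $1/(2k+2)$ and $1/(2k+1)$. Taking Poisson expectations gives the limit, and also the lower bound by Jensen's inequality.

With $a=\mu(1-R)$, we have $1-Eb(N')=E(1-a)^{n-1}$ and $1-\gamma(n\mu)=Ee^{-na}$. The last assertion follows from
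\begin{align*}
0&\le(1-a)^{n-1}-(1-a)^n=a(1-a)^{n-1}\le1/n,\\
0&\le e^{-na}-(1-a)^n\le na^2e^{-na}\le1/n.\qedhere
\end{align*}
\end{proof}

In the next lemma, the proof of \eqref{e1} adapts the symmetrization and contraction argument for $\ell_1$ subspace embeddings (see Cohen and Peng \cite{CP}). The random partition is a standard decoupling device (see de la Pe\~na and Gin\'e \cite{PG}).

\begin{lemma}\label{event}
If $\delta$ is smaller than a suitable absolute constant, then \eqref{e1}, \eqref{e2} and \eqref{e3} hold simultaneously with probability at least $1-Cn^{-3}$.
\end{lemma}
\begin{proof}
For a random function or number $F$, put $\mn F\triangleq(E\|F\|_\infty^t)^{1/t}$. Taking a maximum over at most $e^t$ indices increases a bound on this norm by at most the factor $e$. By Markov's inequality, $\|F\|_\infty\le e^3\mn F$ except with probability at most $e^{-3t}\le n^{-3}$. It therefore suffices to bound a fixed number of these norms.

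\medskip\noindent\textit{(i) Linear terms.}
For $A\subset\{1,\ldots,n\}$ let $z_A\triangleq n^{-1}\sum_{i\in A}\xi_{Y_i}$. Suppose that nonrandom functions $f_x$, indexed by the cells, satisfy $\|f_x\|_2\le\beta\sqrt L$ and $\|f_x\|_\infty\le\beta L$. Integrating the tail in Bernstein's inequality gives
\[
(E|\av{z_Af_x}|^t)^{1/t}\le C\beta\bigl(\sqrt{Lt/n}+Lt/n\bigr).
\]
Taking the maximum over $x$, we obtain
\begin{equation}\label{bern}
\mn{x\mapsto\av{z_Af_x}}\le C\beta\delta .
\end{equation}
For a nonrandom $g$, both $f_x=G_xg$ and $f_x=\Pi(G_xg)$ are admissible with $\beta=\|g\|_\infty$, by \eqref{basic}. These two choices give
\begin{equation}\label{two}
\mn{\Pi(g\,z_A)}\le C\delta\|g\|_\infty,\qquad\mn{\Pi(g\,\Pi z_A)}\le C\delta\|g\|_\infty .
\end{equation}
In particular, $\mn v\le C\delta$ and $\mn{\Pi(zh)/n}\le C\delta L/n\le C\delta^3$.

\medskip\noindent\textit{(ii) Proof of \eqref{e1}.}
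Let $\sigma_i$ be independent random signs, and take suprema over $f\in V$ with $\|f\|_1\le1$. Symmetrization and the contraction principle (Ledoux and Talagrand \cite[Lemma 6.3 and Theorem 4.12]{LT}), applied to the $t$-th moment, give
\[
\mn{\sup_f|\av{z|f|}|}\le2\,\mn{\sup_f|n^{-1}\textstyle\sum_i\sigma_i|f(Y_i)||}\le4\,\mn{\displaystyle\sup_f|n^{-1}\textstyle\sum_i\sigma_if(Y_i)|}.
\]
Since $f(Y_i)=\av{fG_{Y_i}}$, the last supremum is at most $\|n^{-1}\sum_i\sigma_iG_{Y_i}\|_\infty$. Its norm is at most $C\delta$, by the argument for \eqref{bern}. Because $\av{z|f|}=\sum\hm|f|-\|f\|_1$, this proves \eqref{e1} for small $\delta$.

\medskip\noindent\textit{(iii) Terms with distinct indices.}
For $a=1,2$ define
\[
U_a\triangleq\frac1{n^2}\sum_{j\ne k}B_a(\xi_{Y_j},\xi_{Y_k}),\qquad
Z\triangleq\frac1{n^3}\sum_{i,j,k\text{ distinct}}\Pi\bigl[\xi_{Y_i}B(\xi_{Y_j},\xi_{Y_k})\bigr],
\]
so that $U=U_1-U_2$. Assign each index independently and uniformly to one of three sets $A_1,A_2,A_3$. Then $U_a$ is the average of $9B_a(z_{A_1},z_{A_2})$ over the assignments, and $Z$ is the average of $27\,\Pi[z_{A_3}B(z_{A_1},z_{A_2})]$.

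For a fixed assignment, $z_{A_1}$, $z_{A_2}$ and $z_{A_3}$ are independent. Apply \eqref{two} to $z_{A_2}$, then conditionally to $z_{A_1}$, and then conditionally to $z_{A_3}$. By Minkowski's inequality,
\begin{equation}\label{off}
\mn{U_a}\le C\delta^2,\qquad\mn Z\le C\delta^3 .
\end{equation}

\medskip\noindent\textit{(iv) Terms with repeated indices.}
For fixed $x$ and $y'$, each of the functions
\[
y\mapsto\kappa_a(x;y,y'),\qquad y\mapsto\kappa_a(x;y',y),\qquad y\mapsto\kappa_a(x;y,y)
\]
has supremum norm at most $3L^2$ and $L^2(m)$ norm at most $3L^{3/2}$. By \eqref{basic} and \eqref{kernels}, only the $L^2(m)$ norm of the triple product needs checking. The function $y\mapsto\av{G_xG_yG_{y'}}$ equals $\Pi(G_xG_{y'})$, whose norm is at most $L^{3/2}$. On the diagonal, the Cauchy--Schwarz inequality gives
\[
\sum_ym_y\av{G_xG_y^2}^2\le L\sum_ym_y\av{G_x^2G_y^2}=L\av{G_x^2h}\le L^3 .
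\]
From \eqref{kernels} we also have
\[
\sum_ym_y\kappa_1(x;y,y)=h_x,\qquad\sum_ym_y\kappa_2(x;y,y)=\av{G_xh}-\av{G_xh}+\av{G_x}=0 .
\]
Apply \eqref{bern} with $f_x(y)=\kappa_a(x;y,y)/n$ and $\beta=3L/n$. We obtain
\[
\mn{v^2-h/n-U_1}\le C\delta^3,\qquad\mn{w-U_2}\le C\delta^3 .
\]
Together with (i) and \eqref{off}, this proves \eqref{e2}.

Next, put
\[
W_i(x)\triangleq\frac1{n^2}\sum_{k\ne i}\bigl\{\kappa(x;Y_i,Y_k)+\kappa(x;Y_k,Y_i)\bigr\}.
\]
Given $Y_i$, the summands are centered, and \eqref{bern} applies with $\beta=CL/n$. Hence $\mn{\max_i\|W_i\|_\infty}\le C\delta^3$.

\medskip\noindent\textit{(v) Proof of \eqref{e3}.}
Let $f\in V$ and $\psi=v^2-w-h/n-U$. Separating distinct and repeated indices in $zU$, we have
\[
\av{z(v^2-w)f}=\av{z\psi f}+\frac1n\av{\Pi(zh)f}+\av{Zf}+\frac1n\sum_{i=1}^n\bigl\{W_i(Y_i)f(Y_i)-\av{W_if}\bigr\}.
\]
Outside an event of probability $Cn^{-3}$, which does not depend on $f$, the functions $\psi$, $\Pi(zh)/n$, $Z$ and all the $W_i$ are bounded by $C\delta^3$. The right-hand side is then at most $C\delta^3(\|f\|_1+\sum\hm|f|)$ in absolute value, and \eqref{e1} completes the proof.
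\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} M. Albertus and P. Berthet. Auxiliary information: the raking-ratio empirical process. \textit{Electron. J. Statist.}, 13:120--165, 2019.
\bibitem{AN} S. Amari and H. Nagaoka. \textit{Methods of Information Geometry}. American Mathematical Society, 2000.
\bibitem{CPQ} S. X. Chen, L. Peng and Y.-L. Qin. Effects of data dimension on empirical likelihood. \textit{Biometrika}, 96:711--722, 2009.
\bibitem{CP} M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. arXiv:1412.0588.
\bibitem{PG} V. H. de la Pe\~na and E. Gin\'e. \textit{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{DHR} T. DiCiccio, P. Hall and J. Romano. Empirical likelihood is Bartlett-correctable. \textit{Ann. Statist.}, 19:1053--1061, 1991.
\bibitem{GS} M. Grend\'ar and V. \v Spitalsk\'y. Multinomial and empirical likelihood under convex constraints: directions of recession, Fenchel duality, the PP algorithm. \textit{Electron. J. Statist.}, 11:2547--2612, 2017.
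\bibitem{HMV} N. L. Hjort, I. W. McKeague and I. Van Keilegom. Extending the scope of empirical likelihood. \textit{Ann. Statist.}, 37:1079--1111, 2009.
\bibitem{LT} M. Ledoux and M. Talagrand. \textit{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Liu} L. Liu, R. Mehta, S. Pal and Z. Harchaoui. The benefits of balance: from information projections to variance reduction. arXiv:2408.15065.
\bibitem{Mardia} K. V. Mardia. Measures of multivariate skewness and kurtosis with applications. \textit{Biometrika}, 57:519--530, 1970.
\bibitem{Paninski} L. Paninski. Estimation of entropy and mutual information. \textit{Neural Computation}, 15:1191--1253, 2003.
\bibitem{SheenaAlpha} Y. Sheena. Asymptotic expansion of the risk of maximum likelihood estimator with respect to $\alpha$-divergence as a measure of the difficulty of specifying a parametric model. arXiv:1510.08226.
\bibitem{SheenaPrior} Y. Sheena. Asymptotic efficiency of M.L.E. using prior survey in multinomial distributions. arXiv:1904.06826.
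\bibitem{Sheena} Y. Sheena. Efficiency of maximum likelihood estimation for a multinomial distribution with known probability sums. arXiv:1906.05461, version of August 2020.
\bibitem{Growth} \textit{An improved dimensional growth rate for empirical likelihood}. Preprint, arXiv:2612.22418, 2026.
\end{thebibliography}

\end{document}
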